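# Optimal rates in Batty's theorem for unbounded semigroups on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $C_0$-semigroup on a Hilbert space with $\|T(t)\|=O(f(t))$, where $f$ is nondecreasing and log-concave. Let the resolvent of its generator $A$ be bounded by $M(|\operatorname{Im}\lambda|)$ in the closed right half-plane, where $M$ is continuous, nondecreasing and unbounded. Suppose that $f$ is non-quasianalytic or that $\log\log M(s)=o(s)$. We give an explicit formula for the worst possible behaviour of $T(t)$ on the fractional domains of $A$. It is exact up to constant factors and an arbitrarily small change of one constant in an exponent.

For power functions $f$ and $M$ we obtain the exact order. If $f(t)=(1+t)^\gamma$ with $0<\gamma<1$ and $M(s)=(1+s)^\alpha$, the optimal bound for $\|T(t)A^{-1}\|$ is $t^\gamma(\log t/t)^{1/\alpha}$. Thus the logarithm that Borichev and Tomilov removed for bounded semigroups returns on Hilbert spaces, and some loss relative to $\|T(t)\|$ occurs for arbitrarily slow unbounded growth. For $\gamma\ge1$ there is no logarithm, and the estimate of Rozendaal and Veraar is optimal in its whole range.

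## 1 Introduction

Let $T=\{T(t)\}_{t\ge0}$ be a $C_0$-semigroup with generator $A$, and write $R_\lambda=(\lambda-A)^{-1}$. For bounded $T$, Batty's theorem [2], [3] says that $\|T(t)A^{-1}\|\to0$ exactly when $A$ has no spectrum on the imaginary axis. The speed of convergence depends on the resolvent. If $\|R_{is}\|=O(|s|^\alpha)$, Batty and Duyckaerts [3] obtained the rate $(\log t/t)^{1/\alpha}$. Borichev and Tomilov [4] showed that the logarithm is needed on general Banach spaces, and proved the following.

**Theorem 1** ([4]). *Let $T$ be a bounded $C_0$-semigroup on a Hilbert space with $i\mathbb R\subset\rho(A)$, and let $\alpha>0$. Then $\|R_{is}\|=O(|s|^\alpha)$ if and only if $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$.*

Rozendaal, Seifert and Stahn [12] extended this to resolvent bounds of positive increase.

Sklyar, Polak and Wasilewski [15] found a form of Batty's theorem for unbounded semigroups. They measure the decay against a log-concave majorant $f$ that approximates $\|T(t)\|$. When the growth bound is zero and $i\mathbb R\subset\rho(A)$, their theorem gives

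$$\frac{\|T(t)R_\mu\|}{f(t)}\to0,\qquad t\to\infty .\tag{1}$$

It also admits certain spectrum on the axis. The proof is by contradiction and yields no rate, although the quotient is computed by hand in several examples.

There are also quantitative results that use no information on growth. They begin with [1]. Rozendaal and Veraar [13] proved that, on a Hilbert space, the bound $\|R_\lambda\|\le C(1+|\lambda|)^\alpha$ for $\operatorname{Re}\lambda\ge0$ implies

$$\|T(t)R_\mu^\tau\|=O(t^{1-\tau/\alpha}),\qquad\tau\ge\alpha,$$

and that the exponent is optimal at $\tau=\alpha$. Refinements and Banach space versions are given in [6] and [14]. This estimate differs from Theorem 1 by a full power of $t$. For polynomially growing semigroups, further upper bounds follow by rescaling [13, Section 4.7.1].

The aim of this paper is to find the best rate in (1) on Hilbert spaces, given the growth of the semigroup and the growth of the resolvent. Theorem 3 does this when the closed right half-plane contains no spectrum, under a mild restriction on one of the two growth functions.

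For example, suppose that $\|T(t)\|=O(t^\gamma)$, $i\mathbb R\subset\rho(A)$ and $\|R_{is}\|=O(|s|^\alpha)$. With $\kappa=\tau/\alpha>0$, the optimal bound for $\|T(t)R_\mu^\tau\|$ is

$$\Theta(t)=\begin{cases}t^{-\kappa},&\gamma=0,\\ t^{\gamma-\kappa}(\log t)^{\kappa},&0<\gamma<1,\\ t^{\gamma(1-\kappa)},&\gamma\ge1,\ \kappa\le1,\\ t^{1-\kappa},&\gamma\ge1,\ \kappa\ge1.\end{cases}\tag{2}$$

The first line is Theorem 1, and the upper bound in the last line is that of [13]. The upper bound in the second line holds on every Banach space (Remark 6). What is new there is that Hilbert spaces do no better. For slower growth, such as $f(t)=\log(e+t)$, the factor $\log t$ is replaced by $\log(ef(t))$ (Corollary 8).

The upper estimate combines three known devices: the time cut-offs of Helffer and Sjöstrand [9], [10], a splitting into low and high frequencies as in [5], and Carleson's embedding theorem. The lower estimate uses translations of band-limited functions in a weight with one narrow dip and one narrow peak. These blocks are placed along the imaginary axis, as in Zabczyk's example [16].

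Section 2 contains the main theorem and its proof. In Section 3 we evaluate the formula for particular classes of generators.

## 2 Main result

We write $g\asymp h$ if $g/h$ lies between two positive constants for large $t$. We start with an example showing that Jordan blocks, the usual source of unbounded semigroups, need not reveal the worst case.

**Example 2.** On $\bigoplus_{k\ge1}\mathbb C^2$ let $A=\bigoplus A_k$, where

$$A_k=\begin{pmatrix}ik-k^{-\alpha/2}&1\\0&ik-k^{-\alpha/2}\end{pmatrix}.$$

Then $\|T(t)\|\asymp t$ and $\|R_{is}\|=O(|s|^\alpha)$, and the latter order is attained at $s=k$. Moreover,

$$\|T(t)A^{-1}\|\asymp t\sup_k k^{-1}\exp(-tk^{-\alpha/2})\asymp t^{1-2/\alpha}.$$

According to (2), the worst rate for the same data is $t^{1-1/\alpha}$.

For the rest of the paper we fix two functions:

- $f:[0,\infty)\to[1,\infty)$ is nondecreasing, $\log f$ is concave, and $f(t)\le e^{\omega t}$ for some $\omega\ge0$;
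- $M:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and unbounded.

In particular, $f$ is continuous, $f(0)=1$ and $f(t+u)\le f(t)f(u)$. We consider the conditions

$$\text{(H1)}\quad\int_1^\infty\frac{\log f(t)}{t^2}\,dt<\infty,\qquad\qquad\text{(H2)}\quad\log\log M(s)=o(s),\quad s\to\infty .$$

For $\tau>0$, $c>0$ and $t\ge1$ put

$$I(t)=\int_0^t\frac{du}{f(u)^2},\qquad \Phi_c(t)=\sup_{s\ge1}\ \frac1{s^{\tau}}\min\Big\{f(t),\ \frac{M(s)\,e^{-ct/M(s)}}{I(t)}\Big\}.\tag{3}$$

**Theorem 3.** *Assume that at least one of* (H1), (H2) *holds. Let $\tau>0$ and $\mu>\omega$.*

*(a) Let $T$ be a $C_0$-semigroup on a complex Hilbert space $X$ with $\|T(t)\|\le C_0f(t)$ for $t\ge0$. Suppose that*

$$\lambda\in\rho(A)\quad\text{and}\quad\|R_\lambda\|\le M(|\operatorname{Im}\lambda|)\qquad\text{whenever }\operatorname{Re}\lambda\ge0 .\tag{4}$$

*Then for every $c\in(0,1)$ there is $C>0$ such that*

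$$\|T(t)R_\mu^\tau\|\le C\,\Phi_c(t),\qquad t\ge1 .$$

*If $f$ is polynomially bounded, it is enough to assume (4) for $\lambda\in i\mathbb R$.*

*(b) For every $c>1$ there is a $C_0$-group on a separable Hilbert space, independent of $\tau$, which satisfies (4) and $\|T(t)\|\le f(t)$ for $t\ge0$, and for which*

$$\|T(t)\|\ge\delta f(t),\qquad \|T(t)R_\mu^\tau\|\ge\delta\,\Phi_c(t),\qquad t\ge1,$$

*with some $\delta>0$.*

We make a few comments before the proof.

- The normalization of $f$ is harmless. Any positive nondecreasing log-concave function acquires it after we replace its logarithm by a chord on $[0,1]$ and divide by a constant. Every $C_0$-semigroup is covered by $f(t)=e^{\omega t}$ for some $\omega$.
- The second entry of the minimum in (3) is essentially the bound of Helffer and Sjöstrand [10, Theorem 1.7] for a resolvent bounded by the constant $M(s)$. The theorem says that this bound can be applied frequency by frequency, and that no better estimate holds.
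- We have $R_\mu^\tau=\Gamma(\tau)^{-1}\int_0^\infty u^{\tau-1}e^{-\mu u}T(u)\,du$, and the range of this operator does not depend on $\mu>\omega$ (see [8, Chapter 3]). Changing $\mu$ therefore changes only the constants, and we take $\mu=\omega+2$. For $\tau=1$ one may use $A^{-1}$ instead of $R_\mu$.

Below, $C$ and $\delta$ are positive constants depending only on $f,M,\tau,c,C_0$. We use two classical inequalities.

The first is Carleson's embedding theorem [7, Chapter II]. Let $\nu$ be a positive measure on the open left half-plane that gives mass at most $4\ell$ to every square of side $\ell$ with sides parallel to the axes. Then, with an absolute constant,

$$\int\Big\|\int_0^\infty e^{zu}g(u)\,du\Big\|^2d\nu(z)\le C\|g\|_{L^2(0,\infty;X)}^2.\tag{5}$$

The Hilbert-valued case follows from the scalar case by expansion in an orthonormal basis.

The second is the Carlson–Beurling inequality. Every $p\in H^1(\mathbb R)$ is the Fourier transform of a function whose $L^1$-norm is at most $C\|p\|_2^{1/2}\|p'\|_2^{1/2}$.

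Our first lemma provides an analytic frequency cut-off.

**Lemma 4.** *Let $S\ge1$ and $0<\eta\le\omega+2$. There is an entire function $\chi$ with the following properties, where $s=\operatorname{Im}z$.*

*(i) $|\chi(z)|\le e^2$ if $|s|\le S$ or $|\operatorname{Re}z|\le\eta$.*

*(ii) $|\chi(z)|\le\exp(-\frac12e^{|s|/(4\eta)})$ if $|\operatorname{Re}z|\le\eta$ and $|s|\ge4S$.*

*(iii) If $0\le\xi\le\min\{\eta,\mu-1\}$, there is $k\in L^1(\mathbb R)$ with $\|k\|_1\le CS^{-\tau}$ such that*

$$(\mu-z)^{-\tau}(1-\chi(z))=\int_{\mathbb R}k(u)e^{isu}\,du,\qquad z=\xi+is .$$

*Proof.* Put

$$E_r(z)=\exp\big(-2e^{-r/\eta}\cos(z/\eta)\big),\qquad\chi(z)=\frac1S\int_{2S}^{3S}E_r(z)\,dr,$$

and write $v=v(r)=e^{(|s|-r)/\eta}$. Both $|\cos(z/\eta)|$ and $|\sin(z/\eta)|$ are at most $e^{|s|/\eta}$. In particular $|E_r|\le e^{2v}$ everywhere.

In the strip $|\operatorname{Re}z|\le\eta$ we have $\operatorname{Re}\,2\cos(z/\eta)\ge\frac12e^{|s|/\eta}$, because $\cos1>\frac12$. Hence, in this strip,

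$$|E_r|\le e^{-v/2},\qquad|1-E_r|\le2v,\qquad|E_r'|\le\frac2\eta\,ve^{-v/2}.$$

This proves (i) and (ii). Integrating the last bound in $r$ gives

$$|\chi'(z)|\le\frac2S\int_{v(3S)}^{v(2S)}e^{-v/2}\,dv,\qquad|\operatorname{Re}z|\le\eta .$$

It follows that in the strip $|1-\chi|+|\chi'|\le4e^{-S/\eta}$ for $|s|\le S$. Also $|\chi'|\le4/S$ for all $s$, and $|\chi'|\le4\exp(-\frac12e^{|s|/(4\eta)})$ for $|s|\ge4S$.

Let $p(s)$ be the left-hand side in (iii). Since $\eta\le\omega+2$ and $|\mu-z|\ge\max\{1,|s|\}$, these estimates give

$$|p(s)|\le C(S+|s|)^{-\tau},\qquad|p'(s)|\le C(S+|s|)^{-\tau-1}.$$

Use a smooth dyadic partition of unity to write $p=\sum_{j\ge0}p_j$, with $p_0$ supported in $|s|\le2S$ and $p_j$ supported in $2^{j-1}S\le|s|\le2^{j+1}S$ for $j\ge1$. By the Carlson–Beurling inequality, $p_j$ is the transform of a function of $L^1$-norm at most $C(2^jS)^{-\tau}$. Summation proves (iii). $\square$

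The second lemma provides the blocks for part (b). Its constants may depend on $\varepsilon$, but not on $r$ or $L$.

**Lemma 5.** *Let $0<\varepsilon\le\frac12$, $0<r\le2$ and $L>0$. There is a bounded operator $B$ on a separable Hilbert space such that*

*(i) $\|e^{tB}\|\le f(|t|)e^{r|t|}$ for $t\in\mathbb R$, and $\sigma(B)\subset i\mathbb R$;*

*(ii) $\|(\lambda+r-B)^{-1}\|\le(1+3\varepsilon)/r$ for $\operatorname{Re}\lambda\ge0$;*

*(iii) $\|e^{L(B-r)}\|\ge\delta\min\{f(L),\,e^{-rL}/(rI(L))\}$;*

*(iv) $\|B\|\le C\log\log(e^e+1/r)$, and $\|B\|\le C$ if* (H1) *holds.*

*Proof.* **The weight.** Put $\beta=\omega+2$ and

$$F(u)=f(|u|)e^{r|u|},\qquad J=\int_0^\infty\frac{du}{F(u)^2},\qquad K=\max\Big\{1,\ \min\Big\{F(L),\frac{\varepsilon^2}{rJ}\Big\}\Big\}.$$

Then $F(u)\le e^{\beta|u|}$ and $F(u+v)\le F(u)F(v)$ for all real $u,v$. Define

$$w(u)=\max\Big\{\min\{F(u),\sqrt K\},\ \frac K{F(L-u)}\Big\},\qquad G(u)=\min\{F(u),K\}.$$

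We have $1\le w\le K$, $w(0)=1$ and $w(L)=K$. Each entry of the maximum increases by a factor at most $F(v)$ when $u$ is replaced by $u+v$. Thus

$$w(u+v)\le G(v)w(u).$$

Consequently the translations $U(t)g=g(\cdot-t)$ on $L^2(\mathbb R,w^2du)$ satisfy $\|U(t)\|\le G(t)$.

We need upper and lower bounds for $K$. From $J\ge e^{-2\beta}$ and $J\ge r^{-1}F(1/r)^{-2}$ we get $K\le e^{2\beta}/r$ and $K\le e^2f(1/r)^2$. Considering $|u|\le1/r$ and $|u|\ge1/r$ separately, we obtain

$$G(u)\le e^2f(|u|)^2.\tag{6}$$

On the other hand, $J\le I(L)+(2rF(L)^2)^{-1}$. Therefore

$$Ke^{-rL}\ge\frac{\varepsilon^2}2\min\Big\{f(L),\frac{e^{-rL}}{rI(L)}\Big\}.\tag{7}$$

**The resolvent.** Let $\operatorname{Re}\lambda\ge0$. Multiplication by $w$ turns $\int_0^\infty e^{-(\lambda+r)t}U(t)\,dt$ into an integral operator on $L^2(\mathbb R)$ with kernel bounded in modulus by

$$\frac{w(v)}{w(u)}e^{-r(v-u)}\mathbf 1_{v>u}\le\Big(1+\frac{\sqrt K}{F(L-v)}\Big)\,e^{-r(v-u)}\mathbf 1_{v>u}\,\Big(1+\frac{\sqrt K}{F(u)}\Big).$$

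Each of the two fractions has $L^2$-norm $\sqrt{2KJ}$. Convolution with $e^{-ru}\mathbf 1_{u>0}$ has the following norms:

- $1/r$ on $L^2$;
- $(2r)^{-1/2}$ from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$;
- $1$ from $L^1$ to $L^\infty$.

Expanding the product gives

$$\Big\|\int_0^\infty e^{-(\lambda+r)t}U(t)\,dt\Big\|\le\frac{1+2\sqrt{rKJ}+2rKJ}r.$$

If $K>1$, then $rKJ\le\varepsilon^2$, and the right-hand side is at most $(1+3\varepsilon)/r$. If $K=1$, then $w\equiv1$ and the norm is at most $1/r$.

**Restriction to a band.** We use a product of the type introduced by Ingham [11]. For integers $1\le j\le\log K$ let $u_j>0$ solve $F(u_j)=e^j$, so that $u_j\ge j/\beta$. With $\operatorname{sinc}x=\sin x/x$, put

$$P(u)=\prod_{1\le j\le\log K}\operatorname{sinc}(eu/u_j),\qquad b=1+e\sum_{1\le j\le\log K}\frac1{u_j}.$$

The number of indices with $u_j\le|u|$ is $\lfloor\log G(u)\rfloor$, and each corresponding factor has modulus at most $1/e$. Hence

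$$|P(u)|\le e/G(u).\tag{8}$$

The function $P$ is the Fourier transform of an even probability measure $\nu$ supported in $[1-b,b-1]$. Its variance is $\frac13\sum e^2u_j^{-2}\le6\beta^2$. Thus $P(u)\ge1-3\beta^2u^2\ge\frac12$ for $|u|\le1/(3\beta)$.

The bounds $u_j\ge j/\beta$ and $K\le e^{2\beta}/r$ give $b\le C\log\log(e^e+1/r)$. Under (H1), inequality (6) gives

$$\sum_j\frac1{u_j}=\int_{1/\beta}^\infty\frac{\lfloor\log G(u)\rfloor}{u^2}\,du\le\int_{1/\beta}^\infty\frac{2+2\log f(u)}{u^2}\,du\le C .$$

Let $Y\subset L^2(\mathbb R,w^2du)$ consist of the functions whose Fourier transforms are supported in $[-b,b]$. This is a closed, translation invariant subspace. The generator $B=-d/du$ of $U|_Y$ is bounded. The group $U$ is bounded by $K$, so $\sigma(B)\subset i\mathbb R$. Properties (i) and (ii) now follow by restriction.

To estimate $\|B\|$, fix a Schwartz function $\psi$ with $\widehat\psi=1$ on $[-2,2]$, and put $\psi_b(u)=b\psi(bu)$. For $|s|\le b$ the Fourier transform of $\psi_b'P$ equals

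$$\int i(s-v)\,\widehat\psi\big((s-v)/b\big)\,d\nu(v)=is .$$

Therefore $g'=(\psi_b'P)*g$ for $g\in Y$. By (8),

$$\|B\|\le\int|\psi_b'|\,|P|\,G\le eb\|\psi'\|_1 .$$

This proves (iv).

Finally, $g_0=P\cdot\operatorname{sinc}$ belongs to $Y$. Since $w\le G$, inequality (8) gives $\|g_0\|_Y\le e\sqrt\pi$. On the interval $|u|\le1/(3\beta)$ we have $g_0(u)\ge\frac14$ and $w(L+u)\ge K/F(u)\ge Ke^{-1/3}$. Thus $\|U(L)g_0\|_Y\ge\delta K$, and (iii) follows from (7). $\square$

*Proof of Theorem 3(a).* The function $\Phi_c$ is bounded away from zero on compact intervals, so we may assume that $t$ is large. Put

$$\theta=\sqrt c,\qquad a=(1-\theta)t/2,\qquad Q=tf(t).$$

Since $f$ is nondecreasing, $I(a)\ge\frac12(1-\theta)I(t)$.

**Step 1: the critical frequency.** The function $m\mapsto me^{-ct/m}$ increases from $0$ to $\infty$. Define $m=m(t)$ by

$$me^{-ct/m}=f(t)I(t).\tag{9}$$

If $m>t$, then $m\le ef(t)I(t)\le eQ$. Thus $m\le eQ$ in all cases. Also $m\ge I(1)f(t)$, and $ct/m\le\log(m/I(1))\le m/I(1)$. Hence

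$$\delta\sqrt t\le m\le eQ,\qquad Q\le Cm^3.\tag{10}$$

Choose $S=S(t)$ with $M(4S)=m$. Then $S\to\infty$ as $t\to\infty$. By (3) and (9),

$$f(t)S^{-\tau}\le4^\tau\Phi_c(t),\qquad s^{-\tau}M(s)e^{-ct/M(s)}\le I(t)\Phi_c(t)\quad(1\le s\le4S).\tag{11}$$

**Step 2: the line of integration.** Put

$$\xi=(\log f)'_+(t)+\frac1t,\qquad\eta=\xi+\frac1m .$$

Concavity gives $0\le(\log f)'_+(t)\le t^{-1}\log f(t)\le\omega$. So $0<\xi\le\mu-1$, $\eta\le\omega+2$ and $e^{\xi t}\le ef(t)$. The tangent line to $\log f$ at $t$ gives

$$f(u)e^{\xi(t-u)}\le ef(t)e^{-u/t},\qquad u\ge0.\tag{12}$$

We claim that

$$\eta\log\log Q=o(S),\qquad t\to\infty.\tag{13}$$

Under (H2) this follows from (10), because $\log\log Q\le\log\log M(4S)+C$. Suppose that (H1) holds. The function $u^{-1}\log f(u)$ is nonincreasing, so

$$\frac{\log f(t)}t\log t\le\int_1^t\frac{\log f(u)}{u^2}\,du\le C.$$

Thus $\eta=O(1/\log t)$, while $\log\log Q=O(\log t)$. This proves (13).

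**Step 3: splitting the orbit.** Fix unit vectors $x,y\in X$. Following [9], let $\varphi=I(a)^{-1}f^{-2}\mathbf 1_{[0,a]}$, which has integral $1$. Put

$$V(z)=\int_0^ae^{-zu}\varphi(u)T(u)x\,du,\qquad W(z)=\int_0^ae^{-zu}\varphi(u)T(u)^*y\,du .$$

The functions $\varphi T(\cdot)x$ and $\varphi T(\cdot)^*y$ have $L^2$-norms at most $C_0I(a)^{-1/2}$ and $L^1$-norms at most $C_0f(t)$. Define

$$h(u)=\langle T(u)x,y\rangle\int_0^u(\varphi*\varphi)(v)\,dv\quad(u\ge0),\qquad h(u)=0\quad(u<0).$$

Then $|h(u)|\le C_0f(u)$ for $u\ge0$, and $h(u)=\langle T(u)x,y\rangle$ for $u\ge2a$. By Fubini's theorem and the semigroup law, its Laplace transform for $\operatorname{Re}z\ge\xi$ is

$$\widehat h(z)=\iint\varphi(u)\varphi(v)e^{-z(u+v)}\langle T(v)R_zT(u)x,y\rangle\,du\,dv=\langle R_zV(z),W(\bar z)\rangle.\tag{14}$$

The right-hand side is analytic on $\rho(A)$, and we denote it by $\widehat h$ there as well.

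Let $g(u)=e^{-\xi u}h(t+u)$ for $u\in\mathbb R$. By (12),

$$\|g\|_\infty\le Cf(t),\qquad\|g\|_1\le CQ .$$

Moreover $\int g(u)e^{-isu}du=e^{zt}\widehat h(z)$ for $z=\xi+is$. Since $t\ge2a$,

$$\langle T(t)R_\mu^\tau x,y\rangle=\int_{\mathbb R}k_0(u)g(u)\,du,\qquad k_0(u)=\frac{u^{\tau-1}e^{-(\mu-\xi)u}}{\Gamma(\tau)}\mathbf 1_{u>0}.$$

Take $\chi$ and $k$ from Lemma 4. For $z=\xi+is$ we have

$$\int(k_0-k)(u)e^{isu}\,du=(\mu-z)^{-\tau}\chi(z),$$

and this function of $s$ is integrable. Fourier inversion gives

$$\langle T(t)R_\mu^\tau x,y\rangle=\int_{\mathbb R}k(u)g(u)\,du+\frac1{2\pi i}\int_{\operatorname{Re}z=\xi}e^{zt}\,\widehat h(z)\,(\mu-z)^{-\tau}\chi(z)\,dz.\tag{15}$$

The first term is at most $Cf(t)S^{-\tau}$ in modulus, and hence at most $C\Phi_c(t)$.

**Step 4: the low frequencies.** Put $N(s)=M(4\min\{|s|,S\})$ and

$$\Lambda=\{-\theta/N(s)+is:\ |s|\le4S\}.$$

For $|s|\le4S$ we have $N(s)\ge M(|s|)$. By the Neumann series, $\Lambda$ and the region between $\Lambda$ and the imaginary axis lie in $\rho(A)$. There $\|R_z\|\le N(\operatorname{Im}z)/(1-\theta)$.

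By Cauchy's theorem we may replace the line in (15) by the union of

- the curve $\Lambda$;
- the two horizontal segments $\{v\pm4iS:\ -\theta/m\le v\le\xi\}$;
- the two half-lines $\{\xi+is:\ |s|\ge4S\}$.

On $\Lambda$ we have either $|s|\le S$ or $|\operatorname{Re}z|=\theta/m\le\eta$. So $|\chi|\le e^2$ on $\Lambda$.

For $z\in\Lambda$ put $s'=\max\{1,4\min\{|s|,S\}\}$. Then $1\le s'\le4S$, $N(s)\le M(s')$ and $|\mu-z|\ge s'/4$. Since $\theta(t-2a)=ct$, inequality (11) yields

$$|e^{z(t-2a)}|\,\|R_z\|\,|\mu-z|^{-\tau}\le C(s')^{-\tau}M(s')e^{-ct/M(s')}\le CI(t)\Phi_c(t).$$

The curve $\Lambda$ is symmetric about the real axis, and each of its two halves is monotone in both coordinates. Arc length on $\Lambda$ therefore satisfies the hypothesis of (5). Since

$$e^{az}V(z)=\int_0^ae^{zu}\varphi(a-u)T(a-u)x\,du,$$

and similarly for $W$, the Cauchy–Schwarz inequality and (5) give

$$\int_\Lambda\|e^{az}V(z)\|\,\|e^{a\bar z}W(\bar z)\|\,|dz|\le\frac C{I(a)}\le\frac C{I(t)}.$$

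By (14), the integral over $\Lambda$ is at most $C\Phi_c(t)$ in modulus.

**Step 5: the rest of the contour.** On the half-lines, $|e^{zt}\widehat h(z)|\le\|g\|_1\le CQ$.

On the horizontal segments, $|e^{zt}|\,\|V(z)\|\,\|W(\bar z)\|\le Cf(t)^3$. For $\operatorname{Re}z\ge0$ this follows from $e^{\xi t}\le ef(t)$, and for $\operatorname{Re}z<0$ from $2a\le t$. On these segments we also have $\|R_z\|\le m/(1-\theta)\le CQ$.

The last estimate is the only place where we use the bound in (4) for $\operatorname{Re}\lambda>0$. If $f(u)\le C(1+u)^\gamma$, it can be replaced as follows. The open right half-plane then lies in $\rho(A)$. The Neumann series gives $\|R_z\|\le2m$ on the segments for $0\le\operatorname{Re}z\le1/(2m)$. The Laplace integral gives $\|R_z\|\le Cm^{\gamma+1}$ for $\operatorname{Re}z\ge1/(2m)$.

In either case, Lemma 4(ii) shows that the segments and half-lines contribute at most

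$$CQ^d\exp\big(-\tfrac12e^{S/\eta}\big)$$

for some fixed $d$. By (13), $e^{S/\eta}\ge4d\log Q$ for large $t$. The contribution is therefore at most

$$C\exp\big(-\tfrac14e^{S/(\omega+2)}\big)\le CS^{-\tau}\le C\Phi_c(t).$$

Taking the supremum over $x$ and $y$ proves (a). $\square$

*Proof of Theorem 3(b).* Since $\Phi_c$ decreases as $c$ increases, we may assume $1<c\le2$. For positive integers $j,n$, let $B_{j,n}$ be given by Lemma 5 with

$$\varepsilon=(c-1)/3,\qquad r=r_j=c/M(j),\qquad L=n .$$

By Lemma 5(iv) and either (H1) or (H2), there is $j_0$ such that $\|B_{j,n}\|\le j$ for all $j\ge j_0$ and all $n$. Put

$$A_{j,n}=B_{j,n}-r_j+3ij,\qquad T(t)=\bigoplus_{j\ge j_0,\ n\ge1}e^{tA_{j,n}}.$$

By Lemma 5(i), $T$ is a $C_0$-group and $\|T(t)\|\le f(t)$ for $t\ge0$.

Let $\operatorname{Re}\lambda\ge0$. If $|\operatorname{Im}\lambda|\ge j$, Lemma 5(ii) gives

$$\|(\lambda-A_{j,n})^{-1}\|\le M(j)\le M(|\operatorname{Im}\lambda|).$$

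If $|\operatorname{Im}\lambda|<j$, then $|\lambda+r_j-3ij|\ge2j$. The Neumann series gives $\|(\lambda-A_{j,n})^{-1}\|\le1/j\le M(|\operatorname{Im}\lambda|)$. Thus (4) holds.

Write $\mu-A_{j,n}=\lambda_j(1-B_{j,n}/\lambda_j)$, where $\lambda_j=\mu+r_j-3ij$. We have $|\lambda_j|\le Cj$ and $\|B_{j,n}/\lambda_j\|\le\frac13$. The binomial series gives $\|(\mu-A_{j,n})^\tau\|\le Cj^\tau$. By Lemma 5(iii),

$$\|T(n)R_\mu^\tau\|\ge\frac{\|e^{nA_{j,n}}\|}{Cj^\tau}\ge\frac\delta{j^\tau}\min\Big\{f(n),\frac{M(j)e^{-cn/M(j)}}{I(n)}\Big\}.$$

For $s\ge1$ take $j=\max\{j_0,\lceil s\rceil\}$. Then $j\le2j_0s$ and $M(j)\ge M(s)$. Taking the supremum over $s$ gives $\|T(n)R_\mu^\tau\|\ge\delta\Phi_c(n)$. Letting $j\to\infty$ in Lemma 5(iii) gives $\|T(n)\|\ge\delta f(n)$.

For real $t\ge1$ take $n=\lceil t\rceil$. Then $T(n)=T(n-t)T(t)$ with $\|T(n-t)\|\le f(1)$. Also $f(n)\ge f(t)$ and $I(n)\le2I(t)$, so $\Phi_c(n)\ge\frac12e^{-c}\Phi_c(t)$. Both lower bounds therefore hold at $t$. $\square$

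**Remark 6.** Let $X$ be a Banach space, $f(t)=(1+t)^\gamma$, and $\|R_{is}\|\le M(|s|)=C(1+|s|)^\alpha$. Repeat Steps 2–5 with $\theta=\frac12$, with $h(u)=\langle T(u)x,x^*\rangle$ for $u\ge0$, and with $m=t/(D\log t)$ in place of (9). Then $S\asymp(t/\log t)^{1/\alpha}$.

Estimate the integral over $\Lambda$ by its length times the supremum of the integrand. The result is $CSme^{-t/(2m)}$, which is $O(S^{-\tau})$ for a large constant $D$. The other terms are $O(f(t)S^{-\tau})$ as before. Hence

$$\|T(t)R_\mu^\tau\|=O\big(t^\gamma(\log t/t)^{\tau/\alpha}\big)$$

on every Banach space. This is the expected analogue of the estimate in [3].

**Remark 7.** Theorem 3 does not decide the case $c=1$, or the case in which both (H1) and (H2) fail. Unlike the qualitative theorem of [15], it does not allow spectrum on the imaginary axis. The value of $c$ does not affect the orders found in Corollaries 8 and 10 below.

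## 3 Generators with polynomial and more general resolvent growth

We now evaluate $\Phi_c$. Let $M$ be strictly increasing, fix any $c>0$, and define $m$ by (9). As in Step 1, $m\to\infty$ as $t\to\infty$. Put

$$y_0=\frac tm,\qquad q(t)=\frac t{f(t)I(t)}.$$

Then $y_0e^{cy_0}=q(t)$, so that $y_0\asymp\log(1+q(t))$.

For large $t$, the frequencies $s>M^{-1}(m)$ do not contribute to the supremum in (3). Writing $y=t/M(s)$, we obtain

$$\Phi_c(t)=f(t)\sup_{1\le s\le M^{-1}(m)}s^{-\tau}\,\frac{y_0}y\,e^{-c(y-y_0)},\tag{16}$$

where $y\ge y_0$ throughout the range.

Recall that $M$ has *positive increase* if, for some $\alpha,\delta>0$, we have $M(\lambda s)\ge\delta\lambda^\alpha M(s)$ for all $\lambda,s\ge1$. The following corollary gives the optimal rate in (1) for sublinear growth. For $f\equiv1$ its upper bound is the theorem of [12].

**Corollary 8.** *Let $M$ be strictly increasing and of positive increase. Suppose that $f(t)(1+t)^{-\gamma}$ is nonincreasing for some $\gamma<1$. Let $T$ be a $C_0$-semigroup on a Hilbert space with $\|T(t)\|=O(f(t))$, $i\mathbb R\subset\rho(A)$ and $\|R_{is}\|\le M(|s|)$. Then, for every $\tau>0$,*

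$$\frac{\|T(t)R_\mu^\tau\|}{f(t)}=O\bigg(\Big[M^{-1}\Big(\frac t{\log(ef(t))}\Big)\Big]^{-\tau}\bigg).$$

*There is a group satisfying these assumptions for which $\|T(t)\|\asymp f(t)$ and the quotient has exactly this order.*

*Proof.* We may assume $\frac12<\gamma<1$. Put $u_0=(1+t)f(t)^{-1/\gamma}$. For $0\le u\le t$ we have $f(u)\ge\max\{1,(u/u_0)^\gamma\}$. Hence $tf(t)^{-2}\le I(t)\le Cu_0$, and so

$$\delta f(t)^{1/\gamma-1}\le q(t)\le f(t).$$

It follows that $y_0\asymp\log(ef(t))$. In particular, $y_0$ is bounded away from zero.

Positive increase gives $M^{-1}(\lambda v)\le C\lambda^{1/\alpha}M^{-1}(v)$ for $\lambda\ge1$ and $v\ge M(1)$. In (16) we therefore have $M^{-1}(m)/s\le C(y/y_0)^{1/\alpha}$. The quantity

$$\sup_{v\ge1}v^{\tau/\alpha-1}e^{-cy_0(v-1)}$$

is bounded uniformly for large $t$. Hence $\Phi_c(t)\le Cf(t)[M^{-1}(m)]^{-\tau}$, and the choice $s=M^{-1}(m)$ gives the reverse inequality. Finally,

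$$M^{-1}(m)\asymp M^{-1}\big(t/\log(ef(t))\big).$$

The function $f$ is polynomially bounded, so both assertions follow from Theorem 3. $\square$

**Example 9.** Take $f(t)=1+\frac12\log(1+t)$ and $M(s)=(1+s)^\alpha$. The group in Corollary 8 satisfies

$$\|T(t)\|\asymp\log t,\qquad\frac{\|T(t)A^{-1}\|}{\|T(t)\|}\asymp\Big(\frac{\log\log t}t\Big)^{1/\alpha}.$$

More generally, let $f_0(t)\to\infty$ as slowly as we please. Choose an unbounded, increasing, concave function $\psi$ with $\psi(0)=0$ and slopes at most $\frac12$. If $\psi$ grows slowly enough, then $f(t)=\exp\psi(\log(1+t))$ is $O(f_0(t))$. Corollary 8 produces a group on a Hilbert space with $\|T(t)\|=O(f_0(t))$, $\|R_{is}\|=O(|s|^\alpha)$ and

$$t^{1/\alpha}\,\frac{\|T(t)A^{-1}\|}{\|T(t)\|}\to\infty .$$

Thus no unbounded growth condition can replace boundedness in Theorem 1, even when the decay is measured relative to $\|T(t)\|$.

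**Corollary 10.** *Let $\gamma\ge0$ and $\alpha,\tau>0$. Let $T$ be a $C_0$-semigroup on a Hilbert space with $\|T(t)\|=O(t^\gamma)$, $i\mathbb R\subset\rho(A)$ and $\|R_{is}\|=O(|s|^\alpha)$. Then $\|T(t)R_\mu^\tau\|=O(\Theta(t))$, with $\Theta$ given by (2). There is a group satisfying these assumptions for which*

$$\|T(t)\|\asymp t^\gamma,\qquad\|T(t)R_\mu^\tau\|\asymp\Theta(t)\quad\text{for every }\tau>0 .$$

*Proof.* Take $f(t)=(1+t)^\gamma$ and $M(s)=C(1+s)^\alpha$. For $\gamma<1$, apply Corollary 8.

For $\gamma\ge1$ we have $I(t)\asymp1$ and $y_0\asymp t^{1-\gamma}$, so $y_0$ is bounded. Since $s$ is comparable to $(t/y)^{1/\alpha}$, formula (16) becomes

$$\Phi_c(t)\asymp t^{1-\kappa}\sup_{y_0\le y\le t/M(1)}y^{\kappa-1}e^{-cy}.$$

The supremum is of order $1$ if $\kappa\ge1$, and of order $y_0^{\kappa-1}$ if $\kappa<1$. This gives the last two lines of (2). $\square$

In particular, the exponent $1-\tau/\alpha$ of Rozendaal and Veraar cannot be improved for any $\tau\ge\alpha$, even among groups whose norm grows linearly as $t\to+\infty$.

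Corollary 10 also determines how much smoothness guarantees bounded orbits. For $\gamma\ge1$ the condition is $\tau\ge\alpha$. For $0<\gamma<1$ it is $\tau>\alpha\gamma$, and at $\tau=\alpha\gamma$ the norm $\|T(t)R_\mu^\tau\|$ may grow like $(\log t)^\gamma$.

We end with the case in which nothing is assumed about the semigroup beyond an exponential bound. The treatment of non-polynomial resolvent bounds in this setting was raised in [13], and bounds with logarithmic factors were studied in [14]. For $f(t)=e^{\omega t}$ with $\omega>0$ we have $I(t)\asymp1$, so Theorem 3 takes the following form.

**Corollary 11.** *Let $\omega>0$ and let $M$ satisfy* (H2). *Let $T$ be a $C_0$-semigroup on a Hilbert space with $\|T(t)\|=O(e^{\omega t})$ whose generator satisfies (4). Then, for all $\tau>0$, $\mu>\omega$ and $c\in(0,1)$,*

$$\|T(t)R_\mu^\tau\|=O\Big(\sup_{s\ge1}s^{-\tau}\min\big\{e^{\omega t},\,M(s)e^{-ct/M(s)}\big\}\Big).$$

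*For every $c>1$ there is a group in this class for which $\|T(t)R_\mu^\tau\|$ is at least a positive constant times this supremum, for all $t\ge1$.*
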